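# Near-optimal running time of asynchronous iterations with order intervals for elliptic problems with random computing times

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the wall-clock time of asynchronous iterations with order intervals on a grid of $n^d$ processors. Updates cannot be interrupted, and their durations are independent and identically distributed, with tail $p(s)$ and finite mean. The fixed point mapping is isotone and of diffusive type. This covers one-level overlapping Schwarz methods for standard monotone discretizations of semilinear, Bellman and Isaacs equations. Let

$$\Gamma_n=\int_0^\infty\min\{p(s)^{2/(d+2)},\,n^dp(s)\}\,ds .$$

Suppose that the iteration starts from a supersolution, that no processor ever waits for another, and that each one spaces its own updates by a suitable fixed period. Then the maximum error is reduced by a factor $\varepsilon$ in expected time $O(n^2\Gamma_n\log(1/\varepsilon))$. For a degenerate Bellman equation in the class, and for every distribution, no non-anticipating scheduling of the updates is faster by more than a factor $O(\log n)$. For tails of order $s^{-\beta}$, $1<\beta\ne1+d/2$, the bounds match up to constants. The ideal order $n^2$ is retained when $\beta>1+d/2$, whereas any fixed bound on the lag between neighbours loses it when $\beta<d+1$.

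**AMS Classifications:** 65 Y 05 - 65 N 55 - 65 H 10 - 60 K 35

**Key Words and Phrases:** Asynchronous iterations, order intervals, parallel efficiency, Schwarz method, Hamilton-Jacobi-Bellman equations, last passage percolation.

## 1. Introduction

Asynchronous iterations were proposed in order to avoid the idle time caused by synchronization (see Chazan and Miranker [8] and Baudet [2]). Miellou, El Baz and Spiteri [16] introduced the version with order intervals, which allows partial updates and inexact subdomain solves. They proved its monotone convergence for M-functions and applied it to Schwarz methods for nonlinear diffusion and Bellman equations. On up to six processors it was more efficient than the synchronous method, but its efficiency fell as processors were added. This raises two questions. Does the efficiency stay bounded away from zero on arbitrarily large machines? Could some well chosen synchronization do better?

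The cost of synchronization under random computing times is fairly well understood (see [4] and Chang and Nelson [7]). When processors on a $d$-dimensional grid wait only for their neighbours, the running time is a last passage time in dimension $d+1$. By the theory of greedy lattice animals, the time per iteration is then bounded if $\int p(s)^{1/(d+1)}ds<\infty$ (see Cox, Gandolfi, Griffin and Kesten [9] and Martin [15]).

For asynchronous iterations, the classical estimates count periods in which every processor acts (see [2] and [4]), so they are governed by the slowest processor. Probabilistic analyses include [18] and, for randomly selected components, [1], [6] and [11]. Optimal running times are known in models of stochastic optimization (see [17] and [14]). There the workers are interchangeable and a slow one can be ignored. In domain decomposition a slow processor freezes its own unknowns, and in a nonlinear equation the error can be carried preferentially by frozen subdomains. We know of no sharp result for this situation.

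In this paper we answer both questions, up to the logarithmic gap stated in the abstract, for one-level monotone iterations of diffusive type with independent, identically distributed, uninterruptible updates. The table gives the order of the expected time needed to halve the error in the two model problems of Section 4, when $p(s)\asymp s^{-\beta}$ and $1<\beta\neq1+d/2$.

| Scheduling | Expected time |
|---|---|
| Global barrier | at least $n^{2+d/\beta}$ |
| Bounded lag between neighbours | at least $n^{\max\{2,\,1+(d+1)/\beta\}}$ |
| Any non-anticipating policy | at least $n^{\max\{2,\,(d+2)/\beta\}}$ |
| Asynchronous, with a fixed period | at most $n^{\max\{2,\,(d+2)/\beta\}}$ |

The last line holds for every diffusive problem, without convexity. The period can be taken to be zero when $\beta>1+d/2$. The first two lines are of a classical kind and serve for comparison.

Section 2 describes the model. The upper bound is proved in Section 3 and the lower bounds in Section 4. Section 5 treats the Schwarz method, and shows that for Bellman equations the side from which the solution is approached can change the order of the running time.

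## 2. Problem statement

### 2.1. Notations, diffusive mappings

Let $d\ge1$, $n\ge2$ and $V=\{1,\dots,n\}^d$. Each processor $x\in V$ owns a block $y_x$ of unknowns, of any size. A single unknown $k$ has an owner $x(k)$ and a position $\xi_k\in[0,n]^d$. We write $\|\cdot\|$ for the maximum norm, $|\cdot|$ for the Euclidean norm of $R^d$, $y\wedge y'$ for the componentwise minimum and $\langle y,y'\rangle$ for an order interval.

Let $F$ be an isotone mapping with a fixed point $\bar y$. By a supersolution we mean a vector $y\ge\bar y$ such that $F(y)\le y$.

**Definition 1.** The mapping $F$ is *diffusive*, with constant $K\ge1$, if $|\xi_k-x(k)|\le K$ for all $k$ and there is a vector $\psi$, $0\le\psi\le Kn^2$, with the following property. For every $y\ge\bar y$ there is a nonnegative matrix $P$ such that

$$F(y)-\bar y\le P(y-\bar y),\tag{2.1}$$

$$P\mathbf 1\le\mathbf 1,\qquad P_{kl}=0\ \text{ if }\ |\xi_k-\xi_l|>K,\tag{2.2}$$

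$$\sum_lP_{kl}|\xi_l-\zeta|^2\le|\xi_k-\zeta|^2+K\quad\text{for all }k\text{ and all }\zeta\in[0,n]^d,\tag{2.3}$$

$$P\psi\le\psi-\mathbf 1.\tag{2.4}$$

Condition (2.3) says that errors spread no faster than by diffusion. Condition (2.4) says that they leave the domain in $O(n^2)$ steps. The matrix $P$ may depend on $y$ in any way.

### 2.2. Policies and timed iterations

Let $T>0$ be a random variable with finite mean, and let $p(s)=\mathbb P(T>s)$. The $i$-th update of processor $x$, including the delivery of its result, lasts $T_{x,i}$. These durations are independent copies of $T$.

**Definition 2.** A *policy* chooses, for $v=1,2,\dots$, a processor $x_v$ and a starting time $s_v\ge0$. The times $s_v$ are nondecreasing, and the previous update of $x_v$ must have ended by time $s_v$. All choices concerning update $v$ may depend on independent randomization and on the durations of updates $1,\dots,v-1$, even those still in progress, but on no other duration.

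In the *paced policy* with period $\lambda\ge0$, every processor starts at time $0$. If its $i$-th update starts at time $s$, its next one starts at time $s+\max\{T_{x,i},\lambda\}$.

Thus the duration $T_v$ of update $v$ is a copy of $T$, independent of all choices made so far. A paced policy involves no synchronization.

**Definition 3.** Let $y^0$ be a supersolution and let $0<\delta\le1$. Denote by $y(t)$ the vector formed by the latest results of the updates ended by time $t$. Denote by $\hat y^v$ the vector formed by the latest results of updates $1,\dots,v$, ended or not. Blocks without a result are taken from $y^0$. In an *iteration with order intervals*, update $v$ of processor $x=x_v$ reads any vector

$$\tilde y\in\langle\hat y^{v-1},\,y(s_v)\wedge\tilde y'\rangle,\tag{2.5}$$

where $\tilde y'$ is the vector last read by $x$, initially $y^0$. Its result is any element of

$$\langle F_x(\tilde y),\,(1-\delta)\tilde y_x+\delta F_x(\tilde y)\rangle.\tag{2.6}$$

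Relation (2.5) is the flexible communication rule of [16], written in real time. Relation (2.6) is a componentwise version of the accuracy required in [16] of approximate solves of the second kind. We put $e(t)=y(t)-\bar y$ and, for $0<\varepsilon\le1/2$,

$$\Theta_\varepsilon=\inf\{t:\ \|e(t)\|\le\varepsilon\|e(0)\|\}.$$

**Proposition 1.** Let $F$ be diffusive. The iteration is well defined, and $e(t)$ is nonnegative and nonincreasing. The error of the result of update $v$ is at most $(P_ve(s_v))_{x_v}$, where $P_v\ge0$ satisfies (2.2)-(2.4) with $\psi/\delta$ and $K/\delta$ in place of $\psi$ and $K$.

*Proof:* We use induction, as in [16]. Suppose that the earlier results decrease and lie above $\bar y$. Then the interval (2.5) is nonempty and $\tilde y_x=\hat y_x^{v-1}$. Moreover $\tilde y_x\ge F_x(\tilde y')\ge F_x(\tilde y)\ge\bar y_x$. So the interval (2.6) is nonempty and is contained in $\langle\bar y_x,\hat y_x^{v-1}\rangle$. Since $\tilde y\le y(s_v)$, we may take $P_v=(1-\delta)I+\delta P$, where $P$ is associated with $\tilde y$. $\square$

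## 3. The running time without synchronization

In this Section $F$ is diffusive and the policy is paced with period $\lambda$. We rename $\psi/\delta$ and $K/\delta$ as $\psi$ and $K$. Constants depend only on $d$ and $K$. Put $\gamma=2/(d+2)$. Fix $\Lambda>0$ with $\Lambda\ge\lambda$, and define

$$\sigma=\frac{2\Lambda}{\mathbb E\min\{\max\{T,\lambda\},\Lambda\}},\qquad q(s)=\min\{1,\sigma p(s)\},\qquad G=\int_\Lambda^\infty\min\{q(s)^\gamma,n^dq(s)\}\,ds.$$

Let $s_*$ be the least $s\ge\Lambda$ such that $q(s)\le n^{-d-2}$. For $\Lambda\le s<s_*$ put $r(s)=\lceil q(s)^{-1/(d+2)}\rceil$. Then $r(s)\le n$ and $r(s)^{d+2}q(s)\le2^{d+2}$. Moreover

$$\int_\Lambda^{s_*}\frac{ds}{r(s)^2}\le G,\qquad s_*-\Lambda\le n^2G,\qquad n^d\sigma\int_{s_*}^\infty p(s)\,ds\le G.\tag{3.1}$$

### 3.1. A walk backwards in time

We use a stochastic representation of the error, in the spirit of Lions [12]. Fix a complete run of the iteration, a time $t$ and an unknown $k$. Put $(k_0,t_0)=(k,t)$ and proceed from $(k_j,t_j)$ as follows.

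- If $x(k_j)$ has ended no update by time $t_j$, the walk stops and is said to *survive*.
- Otherwise let $v$ be the last such update. Put $t_{j+1}=s_v$ and choose $k_{j+1}=l$ with probability $(P_v)_{k_jl}$. With the remaining probability the walk is killed.

The walk is finite, because only finitely many updates start before $t$. Let $k_N$ be its last position. We write $\mathrm P$ and $\mathrm E$ for its law and expectation, the run being fixed. Its transition matrices may be correlated with the durations in any way.

For a surviving walk put $t_{N+1}=0$. An update is *met* if, for some $j\le N$, it is started by $x(k_j)$ during $[t_{j+1},t_j)$. Let $\nu(s)$ be the number of updates met that last longer than $s$.

**Proposition 2.** We have $e_k(t)\le\|e(0)\|\,\mathrm P(\text{survival})$. Every surviving walk satisfies

$$t\le2\Lambda(N+1)+\int_\Lambda^\infty\nu(s)\,ds.\tag{3.2}$$

*Proof:* The first assertion follows by iterating Proposition 1. During $[t_{j+1},t_j)$ processor $x(k_j)$ starts at most two updates, the first of them at time $t_{j+1}$. Hence $t_j-t_{j+1}$ is at most the sum of $\max\{T_v,\lambda\}\le\Lambda+(T_v-\Lambda)_+$ over these updates. The time intervals are disjoint, so no update is counted twice. Summing over $j$ gives (3.2). $\square$

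### 3.2. Counting the long updates

For $r\ge1$ put $j_0=0$, and let $j_{i+1}$ be the first index $j$ with $j_i<j\le N$ and $|\xi_{k_j}-\xi_{k_{j_i}}|\ge r$. Let $D_r$ be the number of indices $j_1,j_2,\dots$ that exist. The next proof adapts the path counting of [9] and [15] to cells of parabolic shape. Last passage problems for Hölder paths were studied in [3].

**Proposition 3.** There are a constant $C_1\ge1$ and random variables $Y_s\ge0$, $\Lambda\le s<s_*$, depending only on the durations, such that $\mathbb EY_s\le Cn^2/r(s)^2$ and, for all $t$, all $k$ and all surviving walks,

$$\nu(s)\le C_1\Big(D_{r(s)}+1+\frac{t}{\Lambda r(s)^2}\Big)+Y_s.\tag{3.3}$$

*Proof:* Fix $s$ and write $r=r(s)$ and $q=q(s)$. A *slot* is a set $\{x\}\times[i\Lambda,(i+1)\Lambda)$. It is *marked* if an update longer than $s$ starts in it. Since $s\ge\Lambda$, a slot contains at most one such start.

Condition on the durations of the updates that $x$ starts before time $i\Lambda$. The sum of $\min\{\max\{T_v,\lambda\},\Lambda\}$ over the updates started in the slot is at most $2\Lambda$. By Wald's identity their expected number is at most $\sigma$. So the slot is marked with conditional probability at most $q$. Different processors are independent. Hence the number $W$ of marks in any fixed set of $m$ slots satisfies

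$$\mathbb E\exp W\le\exp(2mq).\tag{3.4}$$

Divide space-time into *cells* of side $r$ in space and of height $\Lambda r^2$ in time, indexed by points of $Z^{d+1}$. A cell contains at most $r^{d+2}$ slots. Call two cells *close* if their indices differ by at most $12K$ in each coordinate. At most $b_0$ cells are close to a given one, where $b_0$ is a constant.

A *chain* of length $m$ is a sequence of $m$ cells that begins in the lowest time layer and whose consecutive terms are close. Its weight $W$ is the number of marks in the union of the cells close to its terms. There are at most $(2n/r)^db_0^m$ chains of length $m$. By (3.4), each satisfies $\mathbb E\exp W\le\exp(2^{d+3}b_0m)$. Hence, for a large constant $C_1$,

$$Z=\sum_{m\ge1}\ \sum_{\text{chains of length }m}\exp(W-C_1m)$$

has expectation at most $(2n/r)^d$. Put $Y_s=\log(1+Z)$. Jensen's inequality gives $\mathbb EY_s\le Cn^2/r^2$, and every chain satisfies $W\le C_1m+Y_s$.

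Now follow the segments $\{x(k_j)\}\times[t_{j+1},t_j]$ of a surviving walk. Cut this trace just before each of the indices $j_1,j_2,\dots$, and at each change of time layer. This gives at most $D_r+1+t/(\Lambda r^2)$ pieces. Each piece has spatial diameter at most $2(r+K)$, and the trace jumps by at most $3K$ between pieces. Choose a cell meeting each piece. Read from time $0$ upwards, these cells form a chain, and the cells close to its terms cover the trace. Every update counted by $\nu(s)$ starts on the trace, so $\nu(s)\le W$. $\square$

**Proposition 4.** Assume that $G\le\Lambda$. For any walk, surviving or not, let

$$H=2\Lambda(N+1)+C_1\int_\Lambda^{s_*}(D_{r(s)}+1)\,ds.$$

There is a constant $C$ such that, with $b=C\Lambda n^2$, we have $\mathrm P(H>3ib)\le2^{-i}$ for all integers $i\ge0$.

*Proof:* Give all functions the value $0$ after killing. By (2.4), the conditional expectation of the number of remaining transitions is at most $Kn^2$ at every step.

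Apply (2.3) with $\zeta=\xi_{k_{j_i}}$, and stop at $j_{i+1}$ or at the end of the walk. The conditional probability that $j_{i+1}$ exists is then at most $K/r^2$ times the expected number of transitions in this stretch. Sum over the stretches that follow the current one. At every step, the expected future increase of $D_r$ is at most $1+K^2n^2/r^2$.

Let $H_j$ be the value of $H$ for the walk cut off at step $j$. By (3.1) we can choose $C$ so that

$$H_0\le b,\qquad H_{j+1}-H_j\le b,\qquad\mathrm E(H-H_j\mid k_0,\dots,k_j)\le b.$$

At the first $j$ with $H_j>3ib$ we have $H_j\le3ib+b$. By Markov's inequality, the conditional probability that $H>3(i+1)b$ is at most $1/2$. $\square$

### 3.3. The upper bound

**Theorem 1.** Let $F$ be diffusive, and consider any iteration with order intervals under the paced policy with period $\lambda$. There is a constant $C$, depending only on $d$, $K$ and $\delta$, with the following properties.

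(i) If $\lambda\ge C\Gamma_n$, then $\mathbb E\Theta_\varepsilon\le C\lambda n^2\log(1/\varepsilon)$.

(ii) If $\lambda=0$ and $\int_0^\infty p(s)^{2/(d+2)}ds<\infty$, then $\mathbb E\Theta_\varepsilon\le C'n^2\log(1/\varepsilon)$, where $C'$ depends in addition only on the law of $T$.

*Proof:* We first show that

$$G\le\Lambda/(4C_1)\quad\text{implies}\quad\mathbb E\Theta_\varepsilon\le C\Lambda n^2\log(1/\varepsilon).\tag{3.5}$$

Let $i=\lceil\log_2(1/\varepsilon)\rceil$ and $Y=\int_\Lambda^{s_*}Y_s\,ds$. By (3.1), $\mathbb EY\le C\Lambda n^2$. Let $R(t)$ be the sum of $(T_v-s_*)_+$ over all updates started before time $t$.

Suppose that $t<\Theta_\varepsilon$. By Proposition 2, the walk from some unknown survives with probability greater than $\varepsilon$. By Proposition 4, some surviving walk has $H\le3ib$. For this walk, (3.1)-(3.3) give

$$t\le3ib+t/4+Y+R(t).$$

Fix $t^*<\infty$ and let $t$ increase to $\tau=\min\{\Theta_\varepsilon,t^*\}$. We obtain

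$$\tfrac34\tau\le3ib+Y+R(\tau).\tag{3.6}$$

Whether $s_v<\tau$ is decided independently of $T_v$, so Wald's identity applies. For each processor, the sum of $\min\{\max\{T_v,\lambda\},\Lambda\}$ over its updates started before $\tau$ is at most $\tau+\Lambda$. Therefore the expected total number of updates started before $\tau$ is at most $n^d\sigma(\mathbb E\tau+\Lambda)/(2\Lambda)$. By Wald's identity again and (3.1),

$$\mathbb ER(\tau)\le\frac{G}{2\Lambda}(\mathbb E\tau+\Lambda)\le\frac18(\mathbb E\tau+\Lambda).$$

Taking expectations in (3.6) and letting $t^*\to\infty$ proves (3.5).

In case (i) take $\Lambda=\lambda$. Then $\sigma=2$ and $G\le2\Gamma_n$, so (3.5) applies.

In case (ii) we have $\sigma\le2\Lambda/\mathbb E\min\{T,1\}$ for $\Lambda\ge1$, and $G\le\sigma^\gamma\int p^\gamma$. Since $\gamma<1$, (3.5) applies with a value of $\Lambda$ independent of $n$. $\square$

## 4. Lower bounds for arbitrary policies

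### 4.1. Two model problems

In this Section each processor owns one unknown, and vectors are extended by zero outside $V$. Constants depend only on $d$, and $n\ge n_0(d)$. Let $\mathbf e_j$ be the unit vectors of $Z^d$ and put $M_jy(x)=\frac12(y(x+\mathbf e_j)+y(x-\mathbf e_j))$. We consider

$$\text{(P)}\quad F=M:=\frac1d\sum_jM_j,\qquad\qquad\text{(B)}\quad F=\max_jM_j .$$

Problem (P) is the discrete Laplace equation. Problem (B) is a degenerate Bellman equation. Both mappings are diffusive, with $\bar y=0$, $\xi_x=x$, $K=4d$ and $\psi(x)=d(n+1)^2-|x|^2$. In both cases we start from

$$y^0(x)=\prod_j\sin\frac{\pi x_j}{n+1},$$

which is a supersolution because $M_jy^0=\cos(\pi/(n+1))\,y^0$.

Given a policy, put $z^0=y^0$, and obtain $z^v$ from $z^{v-1}$ by replacing component $x_v$ by $F_{x_v}(z^{v-1})$. Let $\eta_v$ be the resulting decrease. By isotonicity, the $z^v$ are decreasing supersolutions, and $z^v\le\hat y^v$ for every iteration with order intervals. Hence $\Theta_{1/2}\ge\Theta'$, where $\Theta'$ is the starting time of the first update $v$ with $\|z^v\|\le1/2$. In bounding $\mathbb E\Theta'$ from below, we may assume that $\Theta'$ is almost surely finite.

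Let $V_0$ be the set of sites with $|x_j-(n+1)/2|\le n/(8d)$ for all $j$. It has at least $cn^d$ elements, and $y^0\ge3/4$ on it.

**Proposition 5.** We have

$$\sum_v\eta_v^2\le5n^{d-2}.\tag{4.1}$$

At least $cn^{d+2}$ updates satisfy $z^v(x_v)>1/2$, and all such updates end by time $\Theta'$.

*Proof:* Let $\mathcal E(z)=z^T(I-M)z\ge0$. In both problems $z^v\ge F(z^v)\ge Mz^v$, so

$$\mathcal E(z^{v-1})-\mathcal E(z^v)=\eta_v^2+2\eta_v\,((I-M)z^v)(x_v)\ge\eta_v^2 .$$

Since $\mathcal E(y^0)\le5n^{d-2}$, we obtain (4.1).

Suppose that $m$ updates satisfy $z^v(x_v)>1/2$. Each is followed by another update at the same site that starts by time $\Theta'$, so it ends by that time. These updates, with one more per site, lower every component in $V_0$ by at least $1/4$. The Cauchy-Schwarz inequality gives $(cn^d/4)^2\le5n^{d-2}(m+n^d)$. $\square$

The order $n^{d+2}$ for arbitrary relaxation sequences was found, for a related mass transport problem, by Florescu, Peres and Rácz [10].

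Put $Q(m)=\int_0^\infty\min\{1,mp(s)\}\,ds$. The expected maximum of $m$ copies of $T$ lies between $Q(m)/2$ and $Q(m)$, and $Q(cm)\ge cQ(m)$ for $c\le1$.

A policy has a *barrier* if no processor starts its update $i+1$ before all processors have ended their update $i$. It has *lag* $w\geq1$ if no processor starts its update $i+w$ before its grid neighbours have ended their update $i$.

**Theorem 2.** For problems (P) and (B), and for every law of $T$, we have $\mathbb E\Theta_{1/2}\ge\mathbb E\Theta'$ and:

(i) for every policy, $\mathbb E\Theta'\ge c\max\{n^2\mathbb ET,\ Q(n^{d+2})\}$;

(ii) for a policy with a barrier, $\mathbb E\Theta'\ge cn^2Q(n^d)$;

(iii) for a policy with lag $w\le n/n_0$, $\mathbb E\Theta'\ge c(n/w)\,Q(wn^{d+1})$.

*Proof:* Whether $z^v(x_v)>1/2$ is decided before $T_v$ is drawn. So the durations of the first $\lfloor cn^{d+2}\rfloor$ such updates are independent copies of $T$. The time $\Theta'$ is at least their maximum, and at least their sum divided by $n^d$. This proves (i).

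By Proposition 5, some processor ends at least $cn^2$ updates by time $\Theta'$. Under a barrier, round $i$ takes at least $\max_xT_{x,i}$. This proves (ii).

Under lag $w$, no processor starts its update $i+wdn$ before all processors have ended their update $i$. Divide the update numbers into consecutive groups of length $wdn$. All updates of group $g$ end before any update of group $g+2$ starts. Thus $\Theta'$ is at least the sum of the longest durations in the first $\lceil c'n/w\rceil$ odd groups. Each group contains $wdn^{d+1}$ durations, and (iii) follows. $\square$

### 4.2. A lower bound for every distribution

Theorem 2(i) accounts for typical durations and for the very longest ones. We now show that, in problem (B), no policy can hide any of the intermediate scales. The supersolutions of (B) are concave along every coordinate line. As a result, a single frozen value holds up a whole neighbourhood.

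For an integer $r\ge1$, let $Af(x)$ be the mean of $f$ over $x+\{-r,\dots,r\}^d$. Put $\chi_f=2\sum_j(f-M_jf)$.

**Proposition 6.** Let $f$ be concave along the coordinate lines of the cube $\|x-x_0\|\le2r+1$. Then

$$0\le f(x_0)-Af(x_0)\le Cr^{2-d}\sum_{\|x-x_0\|\le2r}\chi_f(x).$$

*Proof:* Let $A_jg(x)$ and $A'_jg(x)$ be the means of $g(x+i\mathbf e_j)$ and of $g(x+2i\mathbf e_j)$ over $|i|\le r$. If $g$ is concave in direction $j$, then

$$A_jg\le g\le2A_jg-A'_jg,\qquad A'_jg(x)\ge g(x)-2r\sum_{|i|<2r}(g-M_jg)(x+i\mathbf e_j).$$

The first two inequalities express concavity. The last one follows by summing second differences twice.

Put $f_j=A_1\cdots A_jf(x_0)$, so that $f(x_0)=f_0\ge f_d=Af(x_0)$. For a given $j$ put $g=\prod_{i\ne j}A_if$. Then

$$f_{j-1}\le2f_j-A'_jA_1\cdots A_{j-1}f(x_0)\le2f_j-A'_jg(x_0)\le2f_j-f_d+\rho,$$

where $\rho=r(2r+1)^{1-d}\sum_{\|x-x_0\|\le2r}\chi_f(x)$. Thus $f_{j-1}-f_d\le2(f_j-f_d)+\rho$, and $f_0-f_d\le2^d\rho$. $\square$

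**Proposition 7.** There is a constant $C_2\ge1$ with the following property. For problem (B), every policy, and every $S>0$ such that $p(S)\ge C_2n^{-d-2}$,

$$\mathbb E\Theta'\ge c\,n^2S\,p(S)^{2/(d+2)}.$$

*Proof:* Write $p=p(S)$ and $r=\lfloor p^{-1/(d+2)}\rfloor$, so that $r^{d+2}\le1/p\le(2r)^{d+2}$. If $C_2$ is large, then $r/n$ is small, and we can cover at least half of $V_0$ by disjoint cubes $B\subset V_0$ of $r^d$ sites.

Divide time into windows $[iS,(i+1)S)$ and fix one window. Let $z$ and $z'$ be the terms of the sequence $(z^v)$ before and after the updates started in it. Put $u=z-z'\ge0$ and $m_B=\min_Bu$.

We first compare $u$ with its minima. Apply Proposition 6 to $z$ and $z'$ at a point $x_0\in B$ where $u=m_B$. This gives

$$\sum_Bu\le(2r+1)^dAu(x_0)\le Cr^dm_B+Cr^2\sum_{\|x-x_0\|\le2r}\chi_{z'}(x).$$

As $B$ varies, the last cubes have bounded overlap and lie in $[n/4,3n/4]^d$. A concave function from $[0,n+1]$ to $[0,1]$ has slopes $O(1/n)$ on $[n/4-1,3n/4+1]$. So the sum of $\chi_{z'}$ over $[n/4,3n/4]^d$ is $O(n^{d-2})$, and

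$$\sum_B\sum_{x\in B}u(x)\le Cr^2n^{d-2}+C\sum_Br^dm_B.\tag{4.2}$$

We now bound $m_B$. The *height* of an update $v$ of the window is $z(x_v)-z^v(x_v)$. It is known before $T_v$ is drawn. For $\ell>0$, list in order the updates of the window that take place in $B$ and have height at most $\ell$. Let $N(\ell)$ be the length of the longest initial part of this list in which all durations are at most $S$. Conditionally on the history before the window,

$$\mathbb P(pN(\ell)>\theta)\le\exp(-\theta)\quad\text{for all }\theta>0.\tag{4.3}$$

Suppose that $m_B>\ell$. Then each listed update is followed by another one at the same site in the same window, so it lasts at most $S$. Hence the whole list has length $N(\ell)$. These updates, with one more per site, lower each component in $B$ by more than $\ell$. Let $\mathcal D_B$ be the sum of $\eta_v^2$ over the updates of the window in $B$. By the Cauchy-Schwarz inequality,

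$$m_B>\ell\quad\text{implies}\quad(\ell r^d)^2\le(N(\ell)+r^d)\,\mathcal D_B.\tag{4.4}$$

Let $L\ge1$ be a constant to be chosen. For integers $j\ge0$, define

$$\ell_j=\frac{2^jL}{pn^2r^d},\qquad J_B=\sum_{j\ge0}2^j\,\mathbf 1\{pN(\ell_j)>2^j\}.$$

By (4.3), the conditional expectation of $J_B$ is at most $\sum_j2^j\exp(-2^j)<1$.

Suppose that $\ell_j<m_B\le2\ell_j$. If $pN(\ell_j)>2^j$, then $m_B\le2\ell_0J_B$. Otherwise $N(\ell_j)+r^d\le2^{j+1}/p$, and (4.4) gives $r^dm_B\le4n^2\mathcal D_B/L$. Including the case $m_B\le\ell_0$, we always have

$$r^dm_B\le\frac{L}{pn^2}(1+2J_B)+\frac{4n^2}{L}\mathcal D_B.\tag{4.5}$$

Insert (4.5) into (4.2) and sum over the windows with $iS\le\Theta'$. The left side is at least $cn^d$. By (4.1), the terms containing $\mathcal D_B$ contribute at most $Cn^d/L$. We choose $L$ so that this is at most $cn^d/2$.

The event $iS\le\Theta'$ is determined before window $i$. There are at most $(n/r)^d$ cubes, and $(n/r)^d/(pn^2)\le2^{d+2}r^2n^{d-2}$. Taking expectations, we find

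$$cn^d/2\le C\,(\mathbb E\Theta'/S+1)\,r^2n^{d-2}.$$

If $C_2$ is large enough, this yields $\mathbb E\Theta'\ge c'Sn^2/r^2$. $\square$

**Theorem 3.** For problem (B), every law of $T$ with finite mean, every policy and every $\varepsilon\le1/2$,

$$\mathbb E\Theta_\varepsilon\ge c\,\log(1/\varepsilon)\,\max\Big\{\frac{n^2\Gamma_n}{\log n},\ n^2\mathbb ET,\ Q(n^{d+2})\Big\}.$$

Hence, on this problem, no policy is faster than the paced policy with period $C\Gamma_n$ by more than a factor $O(\log n)$.

*Proof:* In the integral defining $n^2\Gamma_n$, the range where $p(s)<C_2n^{-d-2}$ contributes at most $C_2Q(n^{d+2})$. The remaining range splits into $O(\log n)$ intervals on which $p$ varies by a factor of at most $2$. Each interval contributes at most $2n^2\sup sp(s)^\gamma$, the supremum being taken over that interval. By Theorem 2(i) and Proposition 7, $\mathbb E\Theta'$ is at least a constant times the displayed maximum.

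It remains to obtain the factor $\log(1/\varepsilon)$. A nonnegative concave function $g$ on $\{0,\dots,n+1\}$ satisfies $g(i)\ge\pi^{-1}\|g\|\sin(\pi i/(n+1))$. Applying this in each coordinate in turn gives

$$z^v\ge\pi^{-d}\|z^v\|\,y^0.\tag{4.6}$$

A site carries at least half the value of each of its neighbours, so one update reduces $\|z^v\|$ by a factor of at most $2$.

Put $\omega=\pi^{-d}/4$, and let $v_i$ be the first index such that $\|z^{v_i}\|\le\omega^i\|y^0\|$. By (4.6), $z^{v_i}\ge2\omega^{i+1}\|y^0\|\,y^0$. Apply the updates after $v_i$ to the vector $y^0$. By isotonicity and homogeneity, those up to $v_{i+1}$ reduce its norm to at most $1/2$. Conditionally on the past, these updates form a policy. So the bound on $\mathbb E\Theta'$ applies to each of the first $\lfloor\log\varepsilon/\log\omega\rfloor$ stages. For $\varepsilon>\omega$ we use $\Theta_\varepsilon\ge\Theta'$. $\square$

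**Corollary 1.** Let $p(s)\asymp s^{-\beta}$ as $s\to\infty$, with $1<\beta\ne1+d/2$. Up to constants depending on $d$, $\delta$ and the law of $T$, the infimum of $\mathbb E\Theta_\varepsilon$ over all policies is

$$n^{\max\{2,\,(d+2)/\beta\}}\log(1/\varepsilon)$$

for problem (B), and also for problem (P) when $\varepsilon=1/2$. A paced policy attains this order, with period zero if $\beta>1+d/2$.

*Proof:* We have $Q(m)\asymp m^{1/\beta}$. Splitting the integral at $s=n^{(d+2)/\beta}$ gives $\Gamma_n\asymp\max\{1,n^{(d+2)/\beta-2}\}$. Apply Theorems 1, 2 and 3. $\square$

**Remark 1.** By Proposition 5, a single processor needs at least $cn^{d+2}$ updates to halve the error, and Jacobi's method needs no more than $Cn^{d+2}$. So the efficiency considered in [16] is of order $n^2\mathbb ET/\mathbb E\Theta_{1/2}$ for the model problems. When $1+d/2<\beta<d+1$, it stays bounded away from zero without synchronization, but tends to zero for every fixed lag. In three dimensions this is the range $5/2<\beta<4$.

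**Remark 2.** We have not removed the factor $\log n$ for general laws, or at $\beta=1+d/2$. The lower bounds concern the scheduling of the updates (2.6). They say nothing about over-relaxation, coarse corrections, the abortion of updates or the replication of subdomains.

## 5. Application to nonlinear boundary value problems

### 5.1. The Schwarz method

Consider a uniform grid of step $h\le1/(2n)$ on the unit cube, and operators of the form

$$\mathcal Lf(X)=\sum_j\sum_\pm\Big(\frac{\mu_j(X)}{h^2}+\frac{\nu_j^\pm(X)}{h}\Big)\big(f(X)-f(X\pm h\mathbf e_j)\big),\tag{5.1}$$

where $1/\kappa\le\mu_j\le\kappa$ and $0\le\nu_j^\pm\le\kappa$. No regularity of the coefficients is assumed. The unknowns are the values at the interior grid points, extended by zero on the boundary. We wish to solve $a(y)=0$, where

$$a_k(y)=\min_i\max_{i'}\big\{(\mathcal L^{ii'}y)_k+\varphi_k^{ii'}(y_k)\big\}.\tag{5.2}$$

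The index sets are finite. The functions $\varphi_k^{ii'}$ are continuous and nondecreasing, and they contain the data. The nonlinear diffusion problem of [16] has this form, as does the Bellman problem of [16] when its operators are of type (5.1).

For $R\ge R_0=2\kappa^2$, direct computation gives

$$-\mathcal L\exp(RX_1)\ge(R^2/\kappa-\kappa R)\exp(RX_1)\ge\frac{R^2}{2\kappa}\exp(RX_1).\tag{5.3}$$

So $\Psi=1+\exp R_0-\exp(R_0X_1)$ satisfies $\Psi\ge1$ and $\mathcal L\Psi\ge1$.

Any difference $a(y)-a(y')$ equals $(\mathcal L+D)(y-y')$, with $\mathcal L$ of the form (5.1) and $D\ge0$ diagonal. The inverse of this matrix is nonnegative and has norm at most $\|\Psi\|$. Hence $a$ is a continuous surjective M-function, and so are its restrictions to subdomains. Let $\bar y$ be the solution.

Put $\xi=nX$. Processor $x$ owns the points with $x_j-1<\xi_j\le x_j$ for all $j$. Fix an overlap $0<\theta\le1$. Let $\Omega_x$ be the set of interior points whose $\xi$ is at distance less than $\theta$ from this cube, in the maximum norm. Given $y$, let $y^*$ solve $a(y^*)=0$ in $\Omega_x$, with $y^*=y$ elsewhere, and put $F_x(y)=y^*_x$. This is the restricted form of the Schwarz method (see [5]). By the comparison principle, $F$ is isotone, and every $y^0$ with $a(y^0)\ge0$ is a supersolution.

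**Proposition 8.** The mapping $F$ is diffusive, with a constant $K$ depending only on $d$, $\kappa$ and $\theta$. Thus Theorem 1 holds uniformly with respect to $h$ and to the nonlinearities.

*Proof:* Let $y\ge\bar y$, so that $y^*\ge\bar y$. Choose at each point the pair $(i,i')$ that minimizes $\mathcal L^{ii'}(y^*-\bar y)$. Since the functions $\varphi_k^{ii'}$ are nondecreasing, the resulting operator satisfies $\mathcal L(y^*-\bar y)\le0$ in $\Omega_x$.

On the block of $x$, let $Pg$ be the function that is $\mathcal L$-harmonic in $\Omega_x$, equals $g$ at the other interior points and vanishes on the boundary. The maximum principle gives (2.1) and (2.2). It also gives $Pg\le f$ on the block of $x$ whenever $\mathcal Lf\ge0$ in $\Omega_x$ and $f$ dominates these data at the points adjacent to $\Omega_x$.

Let $\Psi_x=\exp(5R_0)-\exp(R_0(\xi_1-x_1+3))$. This function is nonnegative and bounded on $\Omega_x$ and at the adjacent points. By (5.3) with $R=nR_0$, we have $\mathcal L\Psi_x\ge n^2$ in $\Omega_x$. Since $\mathcal L|\xi-\zeta|^2\ge-Cn^2$, the choice $f=|\xi-\zeta|^2+C\Psi_x$ proves (2.3).

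Finally, let $\phi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on the cube of $x$ and to $0$ at distance at least $\theta$ from it. Then $\mathcal L\phi\le C_3n^2$ for some constant $C_3\ge1$. Put $\psi=C_3n^2\Psi$. The choice $f=\psi-\phi$ proves (2.4). $\square$

### 5.2. Supersolutions versus subsolutions

Suppose that (5.2) contains no minimum, as in the two examples of [16]. In the last proof we can then use the controls that are optimal at $\bar y$, so that a single matrix $P$ serves for all $y\ge\bar y$. In this case a finite variance suffices to control the error at each fixed point, in any dimension.

**Proposition 9.** Let $F$ be diffusive with $P$ independent of $y$, and let $\mathbb ET^2<\infty$. Under the paced policy with period zero, every unknown $k$ satisfies

$$\mathbb Ee_k(t)\le\frac{2Kn^2}{\delta t}\,\frac{\mathbb ET^2}{\mathbb ET}\,\|e(0)\|.$$

*Proof:* All the matrices $P_v$ are now equal. We can therefore draw the Markov chain $k_0=k,\dots,k_m$, up to its killing, independently of the durations. By (2.4), the mean of $m+1$ is at most $Kn^2/\delta$.

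Wait until $x(k_m)$ ends an update, then until $x(k_{m-1})$ starts and ends an update, and so on down to $x(k_0)$. Let $\tau$ be the total time. If $\tau\le t$, the backward walk along this chain does not survive. Hence $\mathbb Ee_k(t)\le\|e(0)\|\,\mathbb E\tau/t$.

Lorden's inequality [13] states that, in a renewal process, the expected wait from any fixed time to the next renewal is at most $\mathbb ET^2/\mathbb ET$. At each stage, the durations of the current processor since its last use are independent of everything examined so far. So each stage has expected length at most $\mathbb ET^2/\mathbb ET+\mathbb ET\le2\,\mathbb ET^2/\mathbb ET$. $\square$

**Remark 3.** Let $d\ge3$ and $p(s)\asymp s^{-\beta}$, with $2<\beta<1+d/2$. Consider the Bellman equation $\max_j(y-M_jy)=0$, whose fixed point mapping satisfies $F(y)\le M_1y$.

Starting from the supersolution $y^0$ of Section 4, Proposition 9 shows that the expected spatial mean of the error falls below any fixed level in time $O(n^2)$.

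Starting from the subsolution $-y^0$, a change of sign gives problem (B). By (4.6), the spatial mean of the error stays above a positive constant until time $\Theta'$. Under every policy, $\Theta'$ dominates the maximum of $cn^{d+2}$ copies of $T$, which is of order $n^{(d+2)/\beta}$.

Thus the two monotone iterations, which the convergence theory treats symmetrically, have running times of different polynomial orders for the mean error.
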